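\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vio}{\operatorname{vio}}

\title{Fair Division with Soft Conflicts:\\
At Most $2|E|/(n+1)$ Violations for Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study allocations of indivisible goods to $n \geq 2$ agents that are envy-free up to one good (EF1) and violate few edges of a conflict graph $G=(M,E)$, where an edge is violated if its two goods share a bundle. Yoneda \& Yoneda (2026) showed that $|E|/n$ violations can be unavoidable, conjectured that this many always suffice for additive valuations, and proved the conjecture asymptotically for constant $n$.

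We come within a factor of two of this bound for every $n$, every graph, and all \emph{monotone} valuations. A simple randomized algorithm, which does not read the graph, always outputs a complete EF1 allocation and places any two given goods together with probability at most $2/(n+1)$. Hence $2|E|/(n+1)$ violations suffice, and the same fraction suffices for weighted conflicts. For monotone valuations, we also prove that an EF1 allocation with at most $|E|/n+O(n^3|E|^{2/3})$ violations exists, and that the exact bound $|E|/n$ holds for two agents and for graphs with sufficiently many edges in terms of $n$ and the maximum degree.
\end{abstract}

\section{Introduction}

A fair division of indivisible goods often has to respect relations between the goods as well as the preferences of the agents. The standard requirement on the side of the agents is \emph{envy-freeness up to one good (EF1)} \cite{LMMS04,Bud11}: any envy toward another agent must disappear once some good is taken out of that agent's bundle. EF1 is attainable whenever the valuations are \emph{monotone}, that is, whenever extra goods never hurt \cite{LMMS04}. The following example has both monotone valuations and relations between goods.

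\begin{description}
\item[Staffing projects.] A company assigns each of $m$ engineers to one of $n$ project leaders. A leader's value for a team need not be a sum over its members, since two engineers may have redundant skills or may be useful only together. Some pairs of engineers work badly together, and the company wants few such pairs to share a team.
\end{description}

Yoneda \& Yoneda (2026) \cite{YY26} introduced \emph{soft conflicts} to model relations of this kind. The undesirable pairs are the edges of a graph $G=(M,E)$ on the goods, every good must be allocated, and the aim is an EF1 allocation in which few edges lie inside a bundle. Such edges are called \emph{violations}.

\paragraph{The baseline.}
A uniformly random allocation has $|E|/n$ violations in expectation, and there are instances on a star in which no EF1 allocation has fewer \cite{YY26}. Yoneda \& Yoneda conjectured that $|E|/n$ is always attainable for additive valuations. They proved this for identical additive valuations and for two additive agents. For a constant number $n\geq3$ of additive agents, they obtained $|E|/n+O(|E|^{1-1/(2n-2)})$.

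The revised version of their paper also asks about weighted conflicts. Call a distribution over EF1 allocations \emph{$\alpha$-independent} if every two goods share a bundle with probability at most $\alpha$. They show by duality that such a distribution exists exactly when, for every weighting, some EF1 allocation violates at most an $\alpha$ fraction of the weight. The question is therefore whether a fair allocation can behave like a universal hash function. For three or more agents, we know of no earlier bound $\alpha<1$ that is valid for all additive instances.

\paragraph{Our contributions.}
All of the following results hold for arbitrary monotone valuations. There are $n\geq2$ agents and $m$ goods.
\begin{enumerate}
\item \textbf{Arbitrary conflict graphs.} A $\frac{2}{n+1}$-independent distribution over EF1 allocations always exists, and it can be sampled with $O(nm+n^2)$ comparisons between bundles. More generally, any $k\geq2$ given goods share a bundle with probability at most $n/\binom{n+k-1}{k}$ (Theorem~\ref{thm:main}). Thus every weighted instance has an EF1 allocation that violates at most a $\frac{2}{n+1}$ fraction of the weight (Corollary~\ref{cor:main}). There is no error term, and the best fraction that can be guaranteed is determined within a factor of less than two for every $n$.

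The algorithm takes the goods in random order. It adds each good to a spare bundle and offers that bundle to the first $n-1$ agents in turn, each of whom may exchange it for her own. The analysis is an injection. If an order puts the $k$ goods together, we cut their bundle into $k$ pieces, and show that the pieces and the other bundles can be ``replayed'' in any of $\binom{n+k-1}{k}$ interleavings without losing the information needed to recover the order.

\item \textbf{Large conflict graphs.} There exists an EF1 allocation with at most $(|E|-\nu)/n+O(n^3|E|^{2/3})$ violations, where $\nu$ is the matching number of $G$ (Theorem~\ref{thm:large}). This extends the asymptotic existence result of \cite{YY26} to monotone valuations and lowers its exponent for every $n\geq3$. It also proves the conjectured bound $|E|/n$ for graphs with maximum degree $\Delta$ and at least $Cn^{12}\Delta^3$ edges, where $C$ is an absolute constant. The main step is that, for fixed $n$, a random partition can be made EF1 by moving $O(\sqrt m)$ goods in expectation.

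\item \textbf{Two agents.} For $n=2$, a $\frac12$-independent distribution exists (Theorem~\ref{thm:two}), so the conjectured bound holds for all graphs and weights.
\end{enumerate}

The exact conjecture remains open for $n\geq3$. The second and third results are existential. Unlike the algorithms of \cite{YY26}, our constructions do not guarantee a \emph{balanced} allocation, in which bundle sizes differ by at most one.

\paragraph{Positioning of our research and related works.}
Three lines of work are closest to this paper.
\begin{enumerate}
\item Under ``hard'' conflicts no violation is allowed, and a complete EF1 allocation may fail to exist; see \cite{HH22,EGI+26,Hav26}. For soft conflicts, the general algorithm of \cite{YY26} is built on the algorithm of Biswas \& Barman \cite{BB18}, which depends on additivity. We use neither algorithm.
\item Adding each good to an unenvied bundle is the idea of Lipton et al.\ \cite{LMMS04}. Arunachaleswaran, Barman \& Rathi \cite{ABR19} showed that an EF1 partition can be built from only $n-1$ of the valuations, and our final assignment uses their idea of a chain of backup bundles. The proof of Lemma~\ref{lem:replay} adapts the optimality argument for deferred acceptance \cite{GS62}. Randomized envy-cycle elimination has been used to obtain ex-ante fairness \cite{FMNP23}, whereas our concern is the correlation between goods.
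\item When $G$ is complete, having few violations means being nearly balanced. Balanced EF1 allocations for monotone valuations exist for two agents \cite{KSV20}. Cookson et al.\ \cite{CRDS26} extend this by topological methods to a prime-power number of agents and to identical valuations.\footnote{Their paper also links to an addendum announcing stronger results, which we have not examined.} These theorems control bundle sizes, but not which goods share a bundle.
\end{enumerate}

\section{Preliminaries}

\paragraph{Fair division of indivisible goods.}
The agents are $1,\dots,n$ with $n\geq2$, and the goods are $M=\{1,\dots,m\}$ with $m\geq1$. Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\geq0}$. Our only assumption is that the \textbf{valuations are monotone}: $v_i(S)\leq v_i(S')$ whenever $S\subseteq S'$. An \emph{allocation} is a partition $\mathcal{A}=(A_1,\dots,A_n)$ of all of $M$ into possibly empty \emph{bundles}, where agent $i$ receives $A_i$. It is \emph{EF1} if for all $i,j$ with $A_j\neq\emptyset$ there is $g\in A_j$ with $v_i(A_i)\geq v_i(A_j\setminus\{g\})$.

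\paragraph{Conflicts.}
Each unordered pair of distinct goods has a weight $w_{gh}\geq0$, and we set $w_{gg}=0$. We write $w(S)$ for the total weight of the pairs inside $S$, and $W=w(M)$. The \emph{violation} of a partition is $\vio(\mathcal{A})=\sum_j w(A_j)$. A graph corresponds to weights in $\{0,1\}$, with $W=|E|$.

\paragraph{Tie-breaking.}
We write $S\preceq_i S'$ if $(v_i(S),\max S)$ is lexicographically at most $(v_i(S'),\max S')$, where $\max\emptyset=0$. This is a total preorder, and $S\preceq_i S'$ implies $v_i(S)\leq v_i(S')$. It has two further properties:
\begin{itemize}
\item[(O1)] If $S\subseteq S'$, then $S\preceq_i S'$.
\item[(O2)] Two disjoint sets are never tied, unless both are empty.
\end{itemize}

\paragraph{Concentration.}
We use McDiarmid's inequality \cite{McD89}. Let $F$ be a function of independent random variables, and suppose that changing the $r$-th variable changes $F$ by at most $b_r$. Then for $t\geq0$, each of $\Pr[F\geq\E F+t]$ and $\Pr[F\leq\E F-t]$ is at most $\exp(-2t^2/\sum_r b_r^2)$. From here on, all constants hidden in $O(\cdot)$ are absolute.

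\section{Basic Facts}

This section describes the procedure behind our first two results.

A \emph{state} is a tuple $(B_1,\dots,B_n)$ of disjoint bundles. Each agent $i<n$ \emph{holds} $B_i$, and $B_n$ is the \emph{spare}. Agent $n$ takes no part until the end. A state is \emph{sorted} if $B_i\succeq_i B_j$ for all $i<j\leq n$. Goods are added by Algorithm~\ref{alg:insert}. In its $i$-th iteration, agent $i$ is \emph{offered} the spare, keeps one of the two bundles, and \emph{passes on} the other. A bundle keeps its identity as it moves and grows.

\begin{algorithm}[ht]
\caption{$\textsc{Insert}(g)$}
\label{alg:insert}
\begin{algorithmic}[1]
\State $B_n\gets B_n\cup\{g\}$
\For{$i=1,\dots,n-1$}
  \If{$B_n\succ_i B_i$} swap $B_i$ and $B_n$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Consider any sequence of calls to \textsc{Insert}, starting from a sorted state. A set is \emph{rejected} if it is the content of the spare in the initial state or at the end of a call. Thus goods are only ever added to rejected sets.

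\begin{lemma}
\label{lem:sorted}
The state is sorted after every call. Moreover, at all times, $B_i\succeq_i R$ for every $i<n$ and every set $R$ rejected so far.
\end{lemma}

\begin{proof}
After iteration $i$, agent $i$ weakly prefers her bundle to the current spare. She also weakly prefers it to her previous bundle, and hence to $B_{i+1},\dots,B_{n-1}$, which have not changed yet. Later iterations only permute $B_{i+1},\dots,B_n$, so the call ends in a sorted state. In particular, $B_i\succeq_i R$ at the moment $R$ is rejected. This persists because agent $i$ swaps only for a better bundle.
\end{proof}

Next, we bring in agent $n$ by a chain of backup bundles, as in \cite[Lemma~1]{ABR19}.

\begin{lemma}
\label{lem:assign}
After the last call, the bundles can be assigned to the $n$ agents, using $O(n^2)$ comparisons, so that every agent values her bundle at least as much as every rejected set.
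\end{lemma}

\begin{proof}
Let $(B_1,\dots,B_n)$ be the final state. For $i<n$, let $s_i$ be the time of agent $i$'s last swap, or $-\infty$ if she never swaps. Let $s_n=+\infty$. For $i<n$, let $\beta(i)$ be the index of her favorite bundle among $\{B_j: s_j>s_i\}$.

We claim that $B_{\beta(i)}\succeq_i R$ for every rejected set $R$. At some moment after $s_i$, the spare is at least as good for her as $R$. Indeed, if $R$ is rejected after $s_i$, we can take $R$ itself. Otherwise, by Lemma~\ref{lem:sorted}, we can take the bundle she gives up at time $s_i$. This bundle can only grow. It ends either as $B_n$ or with an agent $j$ whose last swap is later than $s_i$. The claim follows from (O1).

Agent $n$ takes her favorite bundle $B_{j_0}$. This is good enough for her, since every rejected set is contained in a final bundle. Put $j_{r+1}=\beta(j_r)$ as long as $j_r\neq n$. The times $s_{j_r}$ strictly increase, so the sequence reaches $n$ without repetition. Each agent $j_r\neq n$ in the sequence takes $B_{j_{r+1}}$. All other agents keep their bundles, which suffices by Lemma~\ref{lem:sorted}.
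\end{proof}

\section{Arbitrary Conflict Graphs}

In this section, we construct a $\frac{2}{n+1}$-independent distribution over EF1 allocations.

\subsection{The Algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{RandomInsert}(M,v_1,\dots,v_n)$}
\label{alg:main}
\begin{algorithmic}[1]
\State $(B_1,\dots,B_n)\gets(\emptyset,\dots,\emptyset)$
\State $\pi\gets$ a uniformly random order of $M$
\For{$t=1,\dots,m$} $\textsc{Insert}(\pi_t)$
\EndFor
\State \textbf{return} the allocation given by Lemma~\ref{lem:assign}
\end{algorithmic}
\end{algorithm}

The output of Algorithm~\ref{alg:main} is EF1 for every $\pi$, because removing the last inserted good from a nonempty bundle leaves a rejected set. The algorithm makes $O(nm+n^2)$ comparisons. For additive valuations, this is also its running time, as we can maintain the $n$ values and the largest good of each bundle.

\subsection{The Strategy: Counting Bad Orders}

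Fix $T\subseteq M$ with $|T|=k\geq2$. Call an order $\pi$ \emph{bad} if the run on $\pi$ puts all of $T$ in one bundle. We will associate $\binom{n+k-1}{k}$ orders with each bad order, in such a way that no order is produced more than $n$ times overall.

From now on, we regard a bundle as the sequence of its goods in order of insertion. A bundle is \emph{opened} when it receives its first good.

\paragraph{Scripts.}
Let $\pi$ be bad, and let $(H_1,\dots,H_{n-1},Y)$ be the state just before the last good of $T$ is inserted. The spare $Y$ contains the other $k-1$ goods of $T$, so it is nonempty. Since the state is sorted, (O1) and (O2) imply that every $H_i$ is nonempty. Moreover, for each $i<n$,
\begin{equation}
\label{eq:dominate}
S\preceq_i H_i\quad\text{if}\quad
\begin{cases}
S\subseteq Y,\text{ or}\\
S\text{ is a proper prefix of some }H_j,\text{ or}\\
S=H_j\text{ for some }j\geq i.
\end{cases}
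\end{equation}
The first and third cases follow from sortedness and (O1). The second follows from Lemma~\ref{lem:sorted}, because every proper prefix of $H_j$ has been rejected.

Append the last good of $T$ to $Y$, and cut the resulting sequence after each good of $T$. This gives pieces $P_1,\dots,P_k$, each of which ends with its only good of $T$. We call the $n+k-1$ disjoint nonempty sequences $H_1,\dots,H_{n-1},P_1,\dots,P_k$ the \emph{scripts} of $\pi$.

A \emph{shuffle} is a $k$-element set $\sigma\subseteq\{1,\dots,n+k-1\}$. It arranges the scripts in a list. The positions in $\sigma$ contain $P_1,\dots,P_k$ in this order. The other positions contain the $H_j$, in the order in which they were opened in the run on $\pi$.

\paragraph{The discarding process.}
We define a variant of the algorithm that depends on $T$ but not on $\pi$ or $\sigma$. It starts from the empty state and reads goods one at a time.
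\begin{itemize}
\item On reading $g\notin T$, it calls $\textsc{Insert}(g)$.
\item On reading $g\in T$, it appends $g$ to the spare, \emph{discards} that bundle, and makes a new empty bundle the spare.
\end{itemize}
It halts as soon as $k$ bundles have been discarded and each of the agents $1,\dots,n-1$ holds a nonempty bundle.

\subsection{Key Idea: Replaying the Scripts}

Given a bad order $\pi$ and a shuffle $\sigma$, we feed the discarding process by repeating the following step until it halts. If the spare is empty, attach to it the first unused script in the list. Then let the process read the first unread good of the spare's script. We call this the \emph{replay} of $(\pi,\sigma)$. Throughout the replay, every opened bundle is a prefix of its script.

The swaps in a replay can be quite different from those in the run on $\pi$. Nevertheless, no bundle needs more goods than its script provides.

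\begin{lemma}
\label{lem:replay}
Every step of the replay is well defined. The replay halts, having opened exactly $n+k-1$ bundles.
\end{lemma}

\begin{proof}
When the spare is empty, every opened bundle has been discarded or is held by an agent. If the process has not halted, there are fewer than $k+(n-1)$ such bundles, so an unused script exists. A bundle with script $P_r$ is discarded as soon as it is complete. It remains to show that a complete $H_j$ is never the spare at the end of a call.

We prove the following by induction over the offers, in chronological order.
\begin{quote}
Whenever agent $i$ is offered a bundle, both bundles that she compares are $\preceq_i H_i$. If one of them is the complete $H_i$, she keeps it.
\end{quote}
The offered bundle is a subset of $Y$, a proper prefix of some $H_j$, or a complete $H_j$. Consider the last case. Upon its completion, $H_j$ was offered to agent $1$. It can then reach agent $i$ only if each of the agents $1,\dots,i-1$ passes it on, in that call or in later ones. By induction, agent $j$ has never passed it on, so $j\geq i$. Hence in all three cases the offered bundle is $\preceq_i H_i$ by \eqref{eq:dominate}.

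The bundle that agent $i$ holds is empty or was offered to her earlier, so it is also $\preceq_i H_i$. If one of the two bundles is $H_i$, the other is disjoint from it and is therefore strictly worse by (O2). She keeps $H_i$, which completes the induction.

Thus a complete $H_j$ never gets past agent $j$, and every step is well defined. Each step reads a new good, so the replay halts. The halting condition requires $n+k-1$ opened bundles, and there are only that many scripts.
\end{proof}

Let $u$ be the sequence of goods read in the replay. Let $z$ be the subsequence of $\pi$ formed by all the other goods, so that the concatenation $uz$ is an order of $M$. In the run on $\pi$, number the bundles $1,\dots,n$ in order of opening, and let $a$ be the number of the bundle that receives $T$.

\begin{lemma}
\label{lem:inject}
The map $(\pi,\sigma)\mapsto(uz,a)$ is injective.
\end{lemma}

\begin{proof}
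Suppose that we are given $(uz,a)$, and run the discarding process on $uz$. It halts exactly after reading $u$, so we learn $u$ and $z$. We also learn the $n+k-1$ bundles of the replay in order of opening. The discarded ones are $P_1,\dots,P_k$, in this order, and their positions give $\sigma$. The others are nonempty prefixes of the $H_j$, listed in the order in which the $H_j$ were opened in the run on $\pi$.

Insert the concatenation $P_1\cdots P_k$ at position $a$ of this last list, and call the result $Q_1,\dots,Q_n$. Then $Q_r$ is a prefix of the final content of bundle number $r$ in the run on $\pi$. Together, the $Q_r$ contain exactly the goods of $u$.

We now recover $\pi$ one good at a time. Suppose that $\pi_1,\dots,\pi_{t-1}$ are known. By simulating the calls to \textsc{Insert} on these goods, we find the length $\ell$ of the spare and its number $r$; an empty spare is about to receive the next unused number. The good $\pi_t$ is the $(\ell+1)$-th good of bundle $r$. If $\ell<|Q_r|$, we read it from $Q_r$. Otherwise, $\pi_t$ does not occur in $u$, so it is the first good of $z$ that is not among $\pi_1,\dots,\pi_{t-1}$.
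\end{proof}

\subsection{The Guarantee}

\begin{theorem}
\label{thm:main}
For $n\geq2$ agents with monotone valuations, \textsc{RandomInsert} makes $O(nm+n^2)$ comparisons and always outputs an EF1 allocation. For every set $T$ of $k\geq2$ goods,
\[
\Pr[T\text{ is contained in one bundle}]\ \leq\ n\Big/\binom{n+k-1}{k}.
\]
In particular, any two goods share a bundle with probability at most $2/(n+1)$.
\end{theorem}

\begin{proof}
We have already checked EF1 and the number of comparisons. By Lemma~\ref{lem:inject}, the number of bad orders times $\binom{n+k-1}{k}$ is at most $m!\cdot n$. Dividing by $m!$ gives the bound.
\end{proof}

\begin{corollary}
\label{cor:main}
For $n\geq2$ agents with monotone valuations and any nonnegative weights, there is an EF1 allocation with violation at most $2W/(n+1)$. For an unweighted graph, one is found within $2|E|+1$ runs of \textsc{RandomInsert} in expectation.
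\end{corollary}

\begin{proof}
The expected violation is at most $2W/(n+1)$ by linearity. For a graph, a run that exceeds this bound has at least $(2|E|+1)/(n+1)$ violations, by integrality. By Markov's inequality, this has probability at most $2|E|/(2|E|+1)$.
\end{proof}

The value $2/(n+1)$ is exact for this algorithm. Take $m=n+1$ and let all valuations be zero. The first $n$ goods form singletons, and the last good joins the smallest of them. So goods $1$ and $2$ share a bundle precisely when one of them comes last.

\section{Large Conflict Graphs}

In this section, we remove the factor of two when there are many conflicts. We start from a random partition, which meets the baseline in expectation, and make it EF1 by moving few goods.

\subsection{Trimming and Regrowing}

It is enough to trim the parts until, for every agent, no trimmed part is better than any untrimmed part.

\begin{lemma}
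\label{lem:trim}
Let $(X_1,\dots,X_n)$ be a partition of $M$, and let $Z_j\subseteq X_j$ satisfy $v_i(Z_j)\leq v_i(X_l)$ for all $i,j,l$. Then there is a partition $(X'_1,\dots,X'_n)$ of $M$ with $Z_j\subseteq X'_j$ for all $j$, whose parts can be assigned to the agents as an EF1 allocation.
\end{lemma}

\begin{proof}
Let the agents $1,\dots,n-1$ pick in turn their favorite remaining set among $Z_1,\dots,Z_n$. This gives a sorted state. Repeat the following: if the spare is the bundle that started as $Z_l$ and it is a proper subset of $X_l$, insert a good of $X_l$ that it lacks. When this stops, the spare is some $X_l$, which is therefore a rejected set.

Now insert all remaining goods in any order, and apply Lemma~\ref{lem:assign}. A bundle that has grown is a rejected set plus one good. A bundle that has not grown is some $Z_j$, which nobody values above the rejected set $X_l$. Hence the allocation is EF1.
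\end{proof}

\subsection{Repairing a Random Partition}

Let $\mathcal{P}$ be a possibly empty collection of disjoint pairs of goods. We draw a partition $\mathcal{X}=(X_1,\dots,X_n)$ by independent choices. Each pair in $\mathcal{P}$ is sent to a uniformly random ordered pair of distinct parts, and every other good is sent to a uniformly random part. All the $X_j$ have the same distribution.

Give each good a cost $c_g\geq0$. Write $c(S)=\sum_{g\in S}c_g$ and $\|c\|^2=\sum_g c_g^2$. Let $D$ be the least total cost of goods that must be moved between the parts of $\mathcal{X}$ so that the parts can be assigned as an EF1 allocation.

\begin{lemma}
\label{lem:repair}
$\E[D^2]\leq 2n^4\bigl(1+\ln(2n^2)\bigr)\|c\|^2$.
\end{lemma}

\begin{proof}
Assume $c\neq0$, and fix $\lambda>0$. For each agent $i$, let $\theta_i$ be the least number with $\Pr[v_i(X_1)\leq\theta_i]\geq e^{-\lambda}$. Then $\theta_i\geq v_i(\emptyset)$, and for every $j$,
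\begin{equation}
\label{eq:low}
\Pr[v_i(X_j)<\theta_i]\leq e^{-\lambda}.
\end{equation}
Define the cost of trimming a set $S$ down to this threshold by
\[
F_i(S)=\min\{c(S\setminus Z): Z\subseteq S,\ v_i(Z)\leq\theta_i\}.
\]
By monotonicity, $F_i(S)\leq F_i(S\cup\{g\})\leq F_i(S)+c_g$. So the choice for a single good $g$ changes $F_i(X_j)$ by at most $c_g$. The choice for a pair $\{g,h\}$ changes it by at most $\max(c_g,c_h)$, since $X_j$ contains at most one of the two. Thus McDiarmid's inequality applies with $\sum_r b_r^2\leq\|c\|^2$. Its lower tail gives
\[
e^{-\lambda}\leq\Pr[F_i(X_j)=0]\leq\exp\bigl(-2(\E F_i(X_j))^2/\|c\|^2\bigr),
\]
so $\E F_i(X_j)\leq\sqrt{\lambda/2}\,\|c\|$. Its upper tail then gives
\begin{equation}
\label{eq:high}
\Pr\bigl[F_i(X_j)>\sqrt{2\lambda}\,\|c\|\bigr]\leq e^{-\lambda}.
\end{equation}

With probability at least $1-2n^2e^{-\lambda}$, none of the events in \eqref{eq:low} and \eqref{eq:high} occurs. In that case, let $Z_{ij}$ attain $F_i(X_j)$, and put $Z_j=\bigcap_i Z_{ij}$. Then $v_i(Z_j)\leq\theta_i\leq v_i(X_l)$ for all $i,j,l$, and Lemma~\ref{lem:trim} gives
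\[
D\leq\sum_j c(X_j\setminus Z_j)\leq n^2\sqrt{2\lambda}\,\|c\|.
\]
Hence $\Pr[D^2>2n^4\|c\|^2\lambda]\leq\min(1,2n^2e^{-\lambda})$ for all $\lambda>0$. Integrating over $\lambda$ proves the lemma.
\end{proof}

\subsection{Counting Violations}

\begin{theorem}
\label{thm:large}
Consider $n\geq2$ agents with monotone valuations, and weights in $[0,1]$ with $W\geq1$. Let $\nu$ be the maximum weight of a matching. There exists an EF1 allocation with violation at most $(W-\nu)/n+O(n^3W^{2/3})$.
\end{theorem}

\begin{proof}
Let $\mathcal{P}$ be a maximum-weight matching. Its pairs are always separated, and any other pair shares a part with probability $1/n$. So $\E\vio(\mathcal{X})=(W-\nu)/n$.

Let $d_g=\sum_h w_{gh}$ and $c_g=\sqrt{d_g}$, so that $\|c\|^2=2W$. Let $\mathcal{A}$ be the EF1 allocation produced by a cheapest repair, and let $U$ be the set of moved goods. Then $D=c(U)$, and $\E[D^2]=O(n^4W\log n)$ by Lemma~\ref{lem:repair}.

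First, we bound the effect of a single move. Let $d_{g,j}=\sum_{h\in X_j}w_{gh}$, and let $\rho$ be the maximum of $|d_{g,j}-d_g/n|/c_g$ over all $j$ and all $g$ with $d_g>0$. Goods with $d_g\leq1$ contribute at most $1$ to this maximum, and there are at most $2W$ other goods. Since $\E d_{g,j}=d_g/n$ and $\sum_h w_{gh}^2\leq d_g$, McDiarmid's inequality gives $\Pr[\rho>t]\leq4nWe^{-2t^2}$ for $t\geq1$. Hence $\E[\rho^2]=O(\log(nW))$. Moving $g$ alone from part $j$ to part $l$ would change the violation by $d_{g,l}-d_{g,j}\leq2\rho c_g$.

Next, we sum these single-move changes over $g\in U$. The sum accounts exactly for every pair with at most one good in $U$. For a pair whose goods move from parts $j,j'$ to parts $l,l'$, the true change exceeds its contribution to the sum by
\[
w_{gh}\bigl([l=l']+[j=j']-[l=j']-[j=l']\bigr)\leq2w_{gh},
\]
where brackets denote indicators. Therefore
\[
\vio(\mathcal{A})\leq\vio(\mathcal{X})+2\rho D+2w(U).
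\]

Finally, we bound $w(U)$. At most $D^{2/3}$ goods of $U$ have $c_g>D^{1/3}$, and the pairs among them weigh at most $D^{4/3}/2$. The other goods of $U$ satisfy $\sum d_g=\sum c_g^2\leq D^{1/3}\cdot D$. So $w(U)\leq\frac32D^{4/3}$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\vio(\mathcal{A})\leq\frac{W-\nu}{n}+2\sqrt{\E[\rho^2]\,\E[D^2]}+3\bigl(\E[D^2]\bigr)^{2/3}
=\frac{W-\nu}{n}+O(n^3W^{2/3}).
\]
Some outcome is at most this expectation.
\end{proof}

\begin{corollary}
There is an absolute constant $C$ such that the following holds for $n\geq2$ agents with monotone valuations. If $G$ has maximum degree $\Delta\geq1$ and $|E|\geq Cn^{12}\Delta^3$, then there exists an EF1 allocation with at most $|E|/n$ violations.
\end{corollary}

\begin{proof}
A maximal matching shows that $\nu\geq|E|/(2\Delta)\geq\frac12C^{1/3}n^4|E|^{2/3}$. For large $C$, the gain $\nu/n$ exceeds the error term in Theorem~\ref{thm:large}.
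\end{proof}

\section{Two Agents}

For two agents, we reach the baseline on every graph. We use dependent rounding in the style of \cite{AS04,GKPS06}, which moves two fractional coordinates in opposite directions. Those schemes preserve linear functions. Here, the directions are chosen by backward induction so as to control a nonlinear one.

Let $\Gamma_t$ be the union of the edges of the cube $[0,1]^t$, and let $\Gamma_0$ be a single point. Call $f:\Gamma_t\to\mathbb{R}$ \emph{admissible} if it is continuous, satisfies $f(\mathbf{1}-x)=-f(x)$, and is strictly increasing in the coordinatewise order. On $\Gamma_0$, this means $f=0$.

\begin{lemma}
\label{lem:chord}
For every admissible $f$ on $\Gamma_t$ with $t\geq1$, there is an admissible $f'$ on $\Gamma_{t-1}$ with the following property. For each $y\in\Gamma_{t-1}$, the point $(y,\frac12)$ lies on a segment $[a,b]$ with $a,b\in\Gamma_t$ and $f(a)=f(b)=f'(y)$, where either $a=b$, or $a-b$ has exactly two nonzero coordinates and they have opposite signs.
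\end{lemma}

\begin{proof}
If $y$ is a vertex, take $a=b=(y,\frac12)$ and $f'(y)=f(a)$. For an edge $e$ of $[0,1]^{t-1}$, consider the square $e\times[0,1]$. Its boundary lies in $\Gamma_t$ and consists of two increasing paths from the lowest corner to the highest. Each value $\lambda$ strictly between the values of $f$ at these corners is attained once on each path. The two points are incomparable, so the chord $L_\lambda$ joining them has negative slope.

As $\lambda$ grows, both ends of $L_\lambda$ advance continuously and strictly. Hence the chords are disjoint and, together with the two corners, cover the square. Extend $f$ to the square by giving it the value $\lambda$ on $L_\lambda$. The sets $\{f>\lambda\}$ and $\{f<\lambda\}$ are the parts of the square strictly above and strictly below $L_\lambda$. So the extension is continuous and strictly increasing, and its strict superlevel sets are convex. For $y$ inside $e$, put $f'(y)=f(y,\frac12)$, and let $[a,b]$ be the chord through $(y,\frac12)$.

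The function $f'$ is continuous and strictly increasing along each edge. It satisfies $f'(\mathbf{1}-y)=-f'(y)$, because $x\mapsto\mathbf{1}-x$ maps chords of value $\lambda$ to chords of value $-\lambda$. Two comparable points of $\Gamma_{t-1}$ are joined by an increasing path in $\Gamma_{t-1}$, unless they lie inside parallel edges $e$ and $e+s$ with $s\geq0$ and $s\neq0$. It therefore remains to show that $f'(y+s)>f'(y)$ for $y$ inside $e$. Translate the chord through $(y,\frac12)$ by $(s,0)$. Both of its ends then have $f>f'(y)$, and by convexity so does $(y+s,\frac12)$.
\end{proof}

\begin{theorem}
\label{thm:two}
For two agents with monotone valuations, there exists a $\frac12$-independent distribution over EF1 allocations. Hence, for any nonnegative weights, some EF1 allocation has violation at most $W/2$.
\end{theorem}

\begin{proof}
Call $A\subseteq M$ \emph{heavy} if $A\neq\emptyset$ and $v_1(A\setminus\{g\})>v_1(M\setminus A)$ for all $g\in A$. Supersets of heavy sets are heavy, and a set and its complement are not both heavy. Let $\chi(A)$ be $1$ if $A$ is heavy, $-1$ if $M\setminus A$ is heavy, and $0$ otherwise. Then $\chi$ is nondecreasing, and $\chi(M\setminus A)=-\chi(A)$. If $\chi(A)=0$, letting agent $2$ choose between $A$ and $M\setminus A$ gives an EF1 allocation.

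Identify sets with vertices of the cube. No edge joins the values $-1$ and $1$. Indeed, $\chi(A)=-1$ and $\chi(A\cup\{g\})=1$ would make each of $A$ and $M\setminus(A\cup\{g\})$ strictly more valuable to agent $1$ than the other.

Fix $\varepsilon>0$. Let $f_m$ equal $\chi(A)+\varepsilon(2|A|/m-1)$ at each vertex $A$, and extend it linearly along the edges. This function is admissible. Lemma~\ref{lem:chord} successively gives admissible functions $f_{m-1},\dots,f_0$, with $f_0=0$.

Start from $x=(\frac12,\dots,\frac12)$ and perform steps $t=1,\dots,m$. Before step $t$, the first $t-1$ coordinates form a zero $y$ of $f_{t-1}$. Replace the first $t$ coordinates $(y,\frac12)$ by one of the points $a,b$ of Lemma~\ref{lem:chord}, chosen at random so that the mean is preserved. The result is a zero of $f_t$. After step $m$, round the remaining fractional coordinate, if any, again preserving the mean. Let $A$ be the resulting set.

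No step increases $\E[x_gx_h]$ for $g\neq h$, because two coordinates never move in the same direction. So $g$ and $h$ end on the same side with probability
\[
1-\E x_g-\E x_h+2\E[x_gx_h]\leq\tfrac12.
\]
Conditioned on the point reached after step $m$, we have $\E f_m(A)=0$, and thus $|\E\chi(A)|\leq\varepsilon$. Since $\chi$ does not take both signs on an edge, $\Pr[\chi(A)\neq0]\leq\varepsilon$. As $\varepsilon\to0$, a subsequence of these distributions on the finite set $2^M$ converges. The limit is supported on $\{\chi=0\}$ and keeps the bound $\frac12$ for every pair.
\end{proof}

\section{Conclusion}

Let $\alpha_n$ be the least number such that every instance with $n$ monotone agents has an $\alpha_n$-independent distribution over EF1 allocations. Together with the lower bound of \cite{YY26}, our results give
\[
\frac1n\leq\alpha_n\leq\frac{2}{n+1}\qquad\text{and}\qquad\alpha_2=\frac12.
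\]
Whether $\alpha_n=1/n$ for $n\geq3$ is open, even for additive valuations. Since our analysis of \textsc{RandomInsert} is exact, an improvement requires a different distribution. It would also be useful to derandomize Corollary~\ref{cor:main} and to make Theorem~\ref{thm:large} algorithmic.

Finally, Lemma~\ref{lem:repair} applies to the closing problem of \cite{YY26}, in which every good has $k$ common scores in $[0,1]$ that should be divided evenly. Take $\mathcal{P}=\emptyset$ and $c_g=1$. With probability at least $2/3$, the repair moves $O(n^2\sqrt{m\log n})$ goods. With probability at least $2/3$, all $nk$ score totals in $\mathcal{X}$ are within $O(\sqrt{m\log(nk)})$ of their means. Hence, for monotone valuations, there exists an EF1 allocation in which any two bundles differ by $O(n^2\sqrt{m\log n}+\sqrt{m\log k})$ in every score. For constant $n$ and $k\geq2$ this is $O(\sqrt m)$, compared with $O(m^{1-1/k})$ for additive valuations in \cite{YY26}. The constant score $1$ gives EF1 allocations with bundle sizes $m/n\pm O(n^2\sqrt{m\log n})$ for every number of monotone agents.

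\end{document}
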